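# SHARP STABILITY THRESHOLDS FOR PARTIALLY SPECIFIED PRIORS ON BOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

> A prior on densities is partially specified when only the joint law of $K$ linear features, such as the cell probabilities of a finite Polya tree, has been elicited. Suppose that the densities are uniformly bounded above and below and that $n$ observations are drawn from the prior predictive law. A condition is given under which all completions of the prior yield asymptotically the same posterior for the features. It is sufficient for every prior, and necessary for priors that keep a margin from the boundary of the model and give the features a nonatomic law. In this setting it supplies the stability condition asked for by Owhadi, Scovel and Sullivan. For such priors on convex models whose uniform and $L^2$ entropies have order $\varepsilon^{-1/s}$, $s>1$, stability can be achieved if $K\gg n^{1/(2s-1)}$ and not otherwise, whatever the features. This is polynomially more than the effective dimension $n^{1/(2s+1)}$. Below the threshold, the exact order of the smallest attainable range of posterior means is found under a continuity condition on the prior. Dyadic Polya trees attain the optimal thresholds for Hölder and monotone densities. For the usual finite tree conditioned on bounded monotone densities, the transition from brittleness to stability occurs at depth $\log_2 n$.

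*Key words and phrases.* Brittleness, elicitation, metric entropy, Polya trees, robust Bayes.

## 1. Introduction

A prior on an infinite-dimensional set of distributions cannot be elicited in full. Lavine (1994, Section 3) therefore proposed to elicit the top of a Polya tree and a constraint such as monotonicity, to leave the rest of the prior free, and to report the range of posterior answers. His Theorem 3 asserts that the free part does not affect the posterior of the elicited part. That is incorrect (Example 1 below).

Owhadi, Scovel and Sullivan (2015a, b) showed that without constraints the opposite extreme is typical: however many marginals are specified, a posterior expectation can be moved over its whole range. They found that pointwise bounds on the densities do not cure this *brittleness*, and suggested that learning and robustness are in conflict. They asked for a missing stability condition, like the Courant–Friedrichs–Lewy condition of numerical analysis, and anticipated that it would involve how closely the probability of the data is constrained.

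This paper gives such a condition for models of densities bounded above and below, and determines how much of a prior must be elicited for a sample of size $n$. Suppose that $e^K$ balls cover a convex model to an accuracy of order $\varepsilon_K=K^{-s}$, with $s>1$. Estimation is governed by the equation $n\varepsilon_K^2\asymp K$ [Birgé (1983), Yang and Barron (1999)]. Under the assumptions of Theorem 2, stability is governed instead by

$$n\varepsilon_K^2\ll 1/K .$$

Section 2 proves the stability condition. Section 3 derives the entropy threshold, the order of the range of posterior means, and a corresponding threshold for small perturbations of a prior. Section 4 treats Polya trees.

Classes of priors with given marginals were studied by Lavine, Wasserman and Wolpert (1991). DeRobertis and Hartigan (1981) obtained the asymptotic range of posterior means over a fixed band of parametric priors, and Gustafson and Wasserman (1995) showed that measures of local sensitivity can diverge with $n$. Owhadi and Scovel (2016) quantified brittleness for moment classes in the unconstrained model. Salako and Muhammad (2026) prove convergence of posterior bounds in a fixed problem as a partial specification is refined. We know of no earlier matching bounds relating the amount elicited to the sample size.

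Let $\nu$ be a probability measure on a standard Borel space $\Omega$. Write $\|\cdot\|_2$ for the norm of $L^2(\nu)$ and $\|\cdot\|_\infty$ for the supremum norm. Throughout, the model $\mathbf P$ is a set of $\nu$-densities such that, for some $b>1$,

$$b^{-1}\le f\le b\qquad\text{for all } f\in\mathbf P. \tag{1}$$

The quantity of interest is $\psi(f)=\int\varphi f\,d\nu$, where $|\varphi|\le1$.

**DEFINITION 1.** A *set of $K$ features* is a map $Tf=(\int\varphi_jf\,d\nu)_{j\le K}$ with $\varphi_j\in L^1(\nu)$. It may depend on $n$ but not on the data. Given a prior $\mu$ on $\mathbf P$, let $\pi$ be the law of $T$, and let $\Gamma$ be the class of all priors on $\mathbf P$ under which $T$ has law $\pi$. For data $\Theta=(\Theta_1,\dots,\Theta_n)$, put

$$\Delta=\sup_{\mu',\mu''\in\Gamma}\ \sup_A\,\big|\mu'(T\in A\mid\Theta)-\mu''(T\in A\mid\Theta)\big|,$$

and let $W$ be the supremum minus the infimum, over $\Gamma$, of the posterior mean of $\psi$.

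One may think of $\mu$ as the beliefs of which only $\pi$ has been elicited. The symbols $\Pr$ and $\mathbb E$ refer to $f\sim\mu$ and $\Theta_i$ i.i.d. from $f$, while $\mathbb E_f$ refers to a fixed $f$. As $n\to\infty$, inference is called *stable* if $\mathbb E\Delta\to0$ and *brittle* if $\mathbb E\Delta\to1$. In the second case some event concerning only the elicited features has posterior probabilities ranging from nearly 0 to nearly 1.

**DEFINITION 2.** Let $U_i$ be i.i.d. from $\nu$ and let $\sigma_i$ be independent random signs. For a set $H$ of functions,

$$\operatorname{Rad}_n(H)=\mathbb E\sup_{h\in H}\Big|\sum_{i=1}^n\sigma_ih(U_i)\Big|,\qquad \rho_n(H)=\operatorname{Rad}_n(H)+n\sup_{h\in H}\|h\|_2^2 .$$

We take $\mathbf P$ to be a Borel subset of $L^1(\nu)$ with jointly measurable versions $f(\theta)$. The sets of functions in Theorem 1 are assumed to have countable pointwise dense subsets. This is automatic if $\mathbf P$ is separable in $\|\cdot\|_\infty$, and it will not be needed for the upper bounds on monotone densities. The quantities $\Delta$ and $W$ are always bounded by measurable ones, so their expectations may be read as outer or inner. The positive constants $c,C$ may change from line to line and never depend on $n$, $K$ or the features.

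Besides symmetrization and contraction [Ledoux and Talagrand (1991), Lemma 6.3 and Theorems 4.4 and 4.12], four facts are used.

1. Sampling the $U_i$ from some $f\in\mathbf P$ changes $\operatorname{Rad}_n$ by a factor of at most $b$. Indeed, if $P\ge Q/b$, each draw from $P$ can be made a draw from $Q$ with probability $1/b$. Apply Jensen's inequality, first to the signs of the other draws and then to the selection indicators.

2. [Klein and Rio (2005), Theorems 1.1 and 1.2.] For a countable class of centered functions $u$ bounded by $M$, let $S=\sup_u|\sum_i u(\Theta_i)|$ and $V=n\sup_u\operatorname{Var}u(\Theta_1)$, the $\Theta_i$ being i.i.d. Then $\log\mathbb Ee^{t(S-\mathbb ES)}\le C_Mt^2(\mathbb ES+V)$ for $|t|\le2$.

3. [Talagrand (2014), Section 5.3.] If $N$ vectors $x\in\mathbb R^n$ have entries bounded by $M$ and mutual Euclidean distances at least $a$, then $\mathbb E\max_x\sum_i\sigma_ix_i\ge c\min(a\sqrt{\log N},\,a^2/M)$.

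4. [Pajor and Tomczak-Jaegermann (1986).] If $V$ is a symmetric convex body in a Euclidean space and $G$ is standard normal, then some subspace $E$ of codimension at most $K$ satisfies $\sup_{x\in V\cap E}\|x\|\le CK^{-1/2}\,\mathbb E\sup_{x\in V}\langle G,x\rangle$.

## 2. A stability condition for partially specified priors

Theorem 3 of Lavine (1994) would give $\Delta=0$ whenever the features are the cell probabilities of a finite Polya tree. Its proof treats the cell containing an observation as sufficient for those probabilities. This can fail when the distribution within the cells depends on them.

**EXAMPLE 1.** Let the probability $Y$ of $[0,\frac12)$ be uniform. Complete the prior by taking the density to be $4Y^2$ on $[0,\frac14)$, $4Y(1-Y)$ on $[\frac14,\frac12)$ and $2(1-Y)$ on $[\frac12,1)$. After one observation in $[0,\frac14)$ the posterior of $Y$ is Beta$(3,1)$. Updating the tree gives Beta$(2,1)$.

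The next theorem measures this effect. A lower bound for $W$ requires that the prior leave $\psi$ in some doubt, which we express as follows.

**(S)** There is a bounded $v$ with $\int v\,d\nu=0$ and $\int\varphi v\,d\nu=1$ such that the law $\mu_t$ of $f+tv$ tends to $\mu$ in total variation as $t\to0$.

Condition (S) holds, for instance, if $f=f_1+\xi v$, where $\xi$ is independent of $f_1$ and has a Lebesgue density.

**THEOREM 1.** (a) *If $\rho_n(\{g-f:g\in\mathbf P,\ Tg=Tf\})\le\rho$ for $\mu$-almost every $f$, then, with $C=C(b)$,*

$$\mathbb E\Delta\le1-e^{-C\rho},\qquad \mathbb EW\le C\sqrt{\rho/n}.$$

*For the lower bounds, let $H=-H$ satisfy $Th=0$ for all $h\in H$ and $f+H\subset\mathbf P$ for $\mu$-almost every $f$, and put $\rho=\rho_n(H)$.*

(b) *If $\pi$ is nonatomic, then $\mathbb E\Delta\ge\tanh(c\rho)$, with $c=c(b)$.*

(c) *Suppose that* (S) *holds and $\psi$ vanishes on $H$. For each $\rho_1>0$ there are $c$ and $n_0$, depending only on $b,\mu,\varphi$ and $\rho_1$, such that $\mathbb EW\ge c\sqrt{\rho/n}$ whenever $\rho\ge\rho_1$ and $n\ge n_0$.*

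**COROLLARY 1.** *Suppose that $f+c_0(\mathbf P-\mathbf P)\subset\mathbf P$ almost surely for some $c_0\in(0,1]$, and that $\pi$ is nonatomic. Let*

$$\rho=\rho_n\big(\{g-g':g,g'\in\mathbf P,\ Tg=Tg'\}\big).$$

*Then $\tanh(c\rho)\le\mathbb E\Delta\le1-e^{-C\rho}$. In particular, inference is stable if and only if $\rho\to0$, and brittle if and only if $\rho\to\infty$.*

The corollary follows because $\rho_n(c_0H)\ge c_0^2\rho_n(H)$.

Two lemmas prepare the proof of the theorem. Let $L(g)=\prod_ig(\Theta_i)$, and let $L^+(t)$ and $L^-(t)$ be its supremum and infimum over $\{g\in\mathbf P:Tg=t\}$. Put

$$m=\int L\,d\mu,\qquad m^\pm=\int L^\pm d\pi,\qquad \kappa=m^-/m^+ .$$

The reduction to upper and lower likelihoods is classical [see Wasserman (1990)].

**LEMMA 1.** *Always $\Delta\le1-\kappa$. If $\pi$ is nonatomic, then $\Delta\ge(1-\kappa)/(1+\kappa)$.*

**PROOF.** Under any member of $\Gamma$, the posterior of $T$ has a $\pi$-density $\ell/\int\ell\,d\pi$ with $L^-\le\ell\le L^+$. All these posteriors therefore dominate the measure $L^-d\pi/m^+$, whose mass is $\kappa$. This gives the upper bound.

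By Lyapunov's convexity theorem, some set $A$ carries half of each of $L^+d\pi$ and $L^-d\pi$. Given $T=t$, place $f$ at a near maximizer of $L$ if $t\in A$, and at a near minimizer otherwise. Measurable choices exist [Bertsekas and Shreve (1978), Section 7.7]. The posterior probability of $A$ then approaches $m^+/(m^++m^-)$. Exchanging the two roles gives $m^-/(m^++m^-)$. □

**LEMMA 2.** *Let $f\in\mathbf P$, $f+H\subset\mathbf P$, $\rho=\rho_n(H)$ and $\Lambda_h=\log\{L(f+h)/L(f)\}$. There are $C,\gamma>0$, depending only on $b$, for which the following hold.*

(a) *The variable $Z=\sup_H|\Lambda_h|$ satisfies $\mathbb E_fe^{2Z}\le e^{C\rho}$.*

(b) *If $H=-H$, then $R=-\inf_H\Lambda_h$ is nonnegative and $\mathbb E_fe^{-R}\le e^{-\gamma\rho}$.*

**PROOF.** Write $V_0=n\sup_H\|h\|_2^2$.

(a) Since $\int h\,d\nu=0$, (1) shows that $|\mathbb E_f\Lambda_h|$ and $\operatorname{Var}_f\Lambda_h$ are at most $CV_0$. The map $x\mapsto\log(1+x/f(\theta))$ vanishes at 0 and is $b$-Lipschitz on the relevant range. By symmetrization, contraction and Fact 1, $S=\sup_H|\Lambda_h-\mathbb E_f\Lambda_h|$ has mean at most $C\operatorname{Rad}_n(H)$. Now use $Z\le S+CV_0$ and Fact 2.

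(b) Because $\log(1+x)\le x$ and $H=-H$,

$$R\ge S':=\sup_H\Big|\sum_i (h/f)(\Theta_i)\Big|.$$

The summands are centered, so the same three tools give $\mathbb E_fS'\ge\operatorname{Rad}_n(H)/(2b^2)$. If $\operatorname{Rad}_n(H)\ge V_0$, then Fact 2 with a small $t=t(b)\le1$ gives

$$\mathbb E_fe^{-R}\le\mathbb E_fe^{-tS'}\le e^{-t\mathbb E_fS'/2}\le e^{-\gamma\rho}.$$

Otherwise some $h\in H$ has $n\|h\|_2^2\ge\rho/4$, and

$$\mathbb E_fe^{-R}\le\mathbb E_fe^{\Lambda_h/2}=\Big(\int\sqrt{f(f+h)}\,d\nu\Big)^n\le e^{-n\|h\|_2^2/(8b)}.\qquad\square$$

**PROOF OF THEOREM 1.** Write $\psi=\psi(f)$ and $\hat\psi=n^{-1}\sum_i\varphi(\Theta_i)$.

(a) Define $Z$ as in Lemma 2 from the set $H_f=\{g-f:g\in\mathbf P,\ Tg=Tf\}$. Then

$$m^+/m\le\mathbb E[e^Z\mid\Theta],\qquad m^-/m\ge\mathbb E[e^{-Z}\mid\Theta]\ge e^{-\mathbb E[Z\mid\Theta]}.$$

Hence $\mathbb E\log(1/\kappa)\le\log\mathbb Ee^Z+\mathbb EZ\le C\rho$. Jensen's inequality gives $\mathbb E\kappa\ge e^{-C\rho}$, and Lemma 1 bounds $\mathbb E\Delta$.

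Any $\mu'\in\Gamma$ is the law of some $g$ coupled with $f\sim\mu$ so that $g-f\in H_f$. Then $e^{-Z}\le L(g)/L(f)\le e^Z$ and $|\psi(g)-\psi(f)|\le\sqrt{\rho/n}$. Let $\psi'$ be the posterior mean under $\mu'$. For $\lambda>0$, Jensen's inequality gives

$$e^{\lambda(\psi'-\hat\psi)}\le e^{\lambda\sqrt{\rho/n}}\;\mathbb E\big[e^{\lambda(\psi-\hat\psi)+Z}\mid\Theta\big]\;e^{\mathbb E[Z\mid\Theta]}.$$

The right side does not involve $\mu'$. Take the supremum over $\Gamma$, then logarithms and expectations. The Cauchy–Schwarz inequality and Hoeffding's bound $\mathbb Ee^{2\lambda(\psi-\hat\psi)}\le e^{2\lambda^2/n}$ yield

$$\lambda\,\mathbb E\sup_\Gamma(\psi'-\hat\psi)\le\lambda\sqrt{\rho/n}+\lambda^2/n+C\rho .$$

We may assume $\rho>0$. Choose $\lambda=\sqrt{n\rho}$ and add the same bound for $-\varphi$.

(b) We have $\kappa\le m^-/m\le\mathbb E[e^{-R}\mid\Theta]$, so $\mathbb E\kappa\le e^{-\gamma\rho}$. The function $(1-x)/(1+x)$ is convex and decreasing, so Lemma 1 gives $\mathbb E\Delta\ge\tanh(\gamma\rho/2)$.

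(c) Fix the data and a Borel set $D$ of densities. Moving each $f\in D$ to a near minimizer of $L$ in $f+H$ changes neither $T$ nor $\psi$. It produces members of $\Gamma$ whose posterior means approach

$$\psi_D=\frac{\mathbb E[\psi w_D\mid\Theta]}{\mathbb E[w_D\mid\Theta]},\qquad w_D=e^{-R}1_D+1_{D^c}. \tag{2}$$

Next let $Q_t$ be the law of $(\psi+t,\Theta)$, and let $\tau(t)$ be the total variation distance from $\mu_t$ to $\mu$. There are $t_0$ and $C_1$ such that, for $|t|\le t_0$ and every Borel set $E$,

$$Q_t(E)\le\tau(t)+e^{C_1nt^2}Q_0(E)^{1/2},\qquad Q_0(E)\le e^{C_1nt^2}\{Q_t(E)+\tau(t)\}^{1/2}. \tag{3}$$

To see this, note that $Q_t$ is the law of $(\psi(g),\Theta)$ when $g\sim\mu_t$ and the data come from $g-tv$. Replacing $\mu_t$ by $\mu$ costs at most $\tau(t)$. For $g\in\mathbf P$ and small $t$, both $\chi^2$ divergences between $g$ and $g-tv$ are $O(t^2)$. The Cauchy–Schwarz inequality now gives (3).

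Suppose first that $\rho\ge\rho_0$, a large constant to be chosen. Put $\delta=c_1\sqrt{\rho/n}$. Since $\rho\le2b^2n$, we can fix $c_1$ so that $2\delta\le t_0$, $\tau(\pm2\delta)\le1/16$ and $4C_1c_1^2\le\gamma/16$. Let

$$G=\{\Theta:\Pr[\psi>\hat\psi+\delta\mid\Theta]\le e^{-\gamma\rho/4}\},\qquad E=\{(y,\Theta):\Theta\in G,\ y>\hat\psi+\delta\}.$$

Then $Q_0(E)\le e^{-\gamma\rho/4}$. By (3) and Chebyshev's inequality,

$$\Pr[G]\le Q_{2\delta}(E)+\Pr[\hat\psi-\psi\ge\delta]\le\frac1{16}+e^{-\gamma\rho/16}+\frac1{c_1^2\rho}\le\frac18$$

if $\rho_0$ is large. The variable $Y=\mathbb E[(|\psi-\hat\psi|+\delta/2)e^{-R}\mid\Theta]$ satisfies

$$\mathbb EY\le(n^{-1/2}+\delta/2)e^{-\gamma\rho/2}\le\delta e^{-\gamma\rho/2},$$

so $Y\le(\delta/2)e^{-\gamma\rho/4}$ with probability at least $3/4$, again if $\rho_0$ is large. When this happens and $\Theta\notin G$, the set $D=\{\psi\le\hat\psi+\delta\}$ gives

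$$\mathbb E[(\psi-\hat\psi-\delta/2)w_D\mid\Theta]\ge(\delta/2)e^{-\gamma\rho/4}-Y\ge0 .$$

That is, $\psi_D\ge\hat\psi+\delta/2$. The mirror argument, with the same $Y$, produces a value at most $\hat\psi-\delta/2$. Thus $\Pr[W\ge\delta]\ge1/2$.

Now suppose that $\rho_1\le\rho\le\rho_0$, and let $\bar\psi=\mathbb E[\psi\mid\Theta]$. Use (2) with $D=\{\psi<\bar\psi\}$ and with $D=\{\psi>\bar\psi\}$. As $w_D\le1$, for any $a>0$,

$$\mathbb EW\ge\mathbb E\big[|\psi-\bar\psi|(1-e^{-R})\big]\ge a\big(1-e^{-\gamma\rho_1}-\Pr[|\psi-\bar\psi|\le a]\big).$$

Take $a=1/(3J\sqrt n)$. The events $\{|\psi+3ja-\bar\psi|\le a\}$, $j=1,\dots,J$, are disjoint, so one of them has probability at most $1/J$. By (3), $\Pr[|\psi-\bar\psi|\le a]\le e^{C_1}\{1/J+o(1)\}^{1/2}$ as $n\to\infty$. A large fixed $J$ gives $\mathbb EW\ge c/\sqrt n$ for $n\ge n_0$, which completes the proof. □

**REMARK 1.** Since $\mathbb E|\bar\psi-\psi|\le n^{-1/2}$, part (a) gives $\mathbb E\sup_\Gamma|\psi'-\psi(f)|\le(1+C\sqrt\rho)/\sqrt n$. When $\rho\to0$, all the priors in $\Gamma$ learn $\psi$ at the parametric rate and agree with one another to a smaller order. Learning and robustness are then compatible.

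## 3. How much of a prior must be specified

The features are now allowed to be chosen in the best possible way. Let $N(\varepsilon,B,\|\cdot\|)$ denote a covering number. The upper and lower bounds use separate conditions.

**(U$_s$)** The set $\mathbf P-\mathbf P$ lies in a symmetric convex set $\bar B$ of bounded functions with $\log N(\varepsilon,\bar B,\|\cdot\|_\infty)\le A\varepsilon^{-1/s}$ for all $\varepsilon>0$.

**(L$_s$)** There is a symmetric convex set $B$ with $f+B\subset\mathbf P$ for $\mu$-almost every $f$, such that $\log N(\varepsilon,B,\|\cdot\|_\infty)\le A\varepsilon^{-1/s}$ for all $\varepsilon>0$ and $\log N(\varepsilon,B,\|\cdot\|_2)\ge a\varepsilon^{-1/s}$ for small $\varepsilon$, where $a>0$.

Both hold if $\mathbf P$ is convex, has entropy of order $\varepsilon^{-1/s}$ in both norms, and $\mu$ has a margin as in Corollary 1. Define

$$K_*=\begin{cases}n^{1/(2s-1)},&s\ge1,\\ n^{1/s},&s<1,\end{cases}\qquad r_s=\begin{cases}nK^{-2s}+K^{-s}\sqrt{n(n\wedge K)},&s\ge1,\\ n(n\vee K)^{-s},&s<1.\end{cases}$$

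As $n\to\infty$, $r_s\to0$ exactly when $K/K_*\to\infty$, and $r_s\to\infty$ exactly when $K/K_*\to0$.

**THEOREM 2.** (a) *Assume* (L$_s$) *with $s>0$. For $n\ge n_0$ and every set of $K$ features with a nonatomic law,*

$$\mathbb E\Delta\ge\tanh(cr_s).$$

*If* (S) *holds, then every set of $K$ features gives $\mathbb EW\ge c\sqrt{r_s/n}$ for large $n$, provided $r_s$ is bounded away from zero.*

(b) *Assume* (U$_s$) *with $s>1$. There are numbers $\zeta_K\to0$ and, for each $K$, a set of $K$ features such that, for every $n$ and every prior,*

$$\mathbb E\Delta\le C(r_s+\zeta_K),\qquad\mathbb EW\le C\sqrt{(r_s+\zeta_K)/n}.$$

(c) *Suppose, in addition to the assumptions of* (b), *that $\bar B$ contains all ratios of members of $\mathbf P$. Then the features can be chosen so that $K/K_*\to\infty$ implies*

$$\sup_{f_0\in\mathbf P}\ \mathbb E_{f_0}\sup_\mu\Delta\to0 .$$

Thus, under (U$_s$) and (L$_s$) with $s>1$, well-chosen features are stable above $n^{1/(2s-1)}$, and all features with a nonatomic law are brittle below it. If (S) also holds, then for large $n$ and $K\le K_*$,

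$$\inf_T\mathbb EW\asymp K^{-s}+n^{-1/4}K^{1/4-s/2}. \tag{4}$$

At the effective dimension $K=n^{1/(2s+1)}$, (4) has order $n^{-s/(2s+1)}$. The disagreement about a single bounded mean is then as large as the minimax error for the whole density.

The first step is to show that $K$ linear constraints leave the entropy of $B$ intact at the scale $K^{-s}$. The counting is of the kind behind the inequality of Carl (1981).

**LEMMA 3.** *Under* (L$_s$), *for any $K$ features there is a finite set $H=-H\subset B$ on which $T$ vanishes, such that $\|h\|_\infty\le CK^{-s}$ on $H$ and, for $n\ge n_0$,*

$$\rho_n(H)\ge c\big\{nK^{-2s}+K^{-s}\sqrt{n(n\wedge K)}\big\}.$$

**PROOF.** Fix $\lambda\ge1$ with $A\lambda^{-1/s}\le a/4$. Put $\beta=1/(4\lambda)$, $p=C_2K$ and $\varepsilon=p^{-s}$, where $C_2$ is large. Start with at least $e^{ap}$ points of $B$ that are $\varepsilon$-separated in $L^2$. We thin this set three times.

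First, $B$ is covered by at most $e^{ap/4}$ uniform balls of radius $\lambda\varepsilon$. Keep the points in the most populated ball.

Second, $T(B)$ is bounded, symmetric and convex in $\mathbb R^K$. By comparison of volumes in its span, it splits into at most $(9/\beta)^K$ pieces within which all differences lie in $\beta T(B)$. Keep the points mapped to the most populated piece, and fix one of them, $h_0$. Each remaining $h$ then satisfies $T(h-h_0)=\beta Tg_h$ for some $g_h\in B$.

Third, keep those $h$ whose $g_h$ lie in the most populated ball of the cover used in the first step.

At least $e^{ap/2}(9/\beta)^{-K}\ge e^K$ points survive if $C_2$ is large. Fix a survivor $h_1$, and let $H_0$ consist of the functions

$$\tfrac14\{h-h_1-\beta(g_h-g_{h_1})\},\qquad h\text{ a survivor}.$$

They belong to $B$, are annihilated by $T$ and are bounded by $\lambda\varepsilon$. Their mutual $L^2$ distances are at least $(\varepsilon-2\beta\lambda\varepsilon)/4=\varepsilon/8$. Put $H=H_0\cup(-H_0)$. As $0\in H_0$, we have $n\sup_H\|h\|_2^2\ge n\varepsilon^2/64$.

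By Hoeffding's inequality, distinct $h,h'\in H_0$ satisfy $\sum_i(h-h')^2(U_i)\ge n\varepsilon^2/128$ except with probability $e^{-c_2n}$, for some $c_2\in(0,1]$. Choose $\max(2,\lfloor e^{c_2(n\wedge K)/4}\rfloor)$ members of $H_0$. For $n\ge n_0$, all their pairs are so separated with probability at least $1/2$. Fact 3 then gives $\operatorname{Rad}_n(H)\ge c\varepsilon\sqrt{n(n\wedge K)}$. □

**LEMMA 4.** *Let $s>1$, and let $\mathcal G$ be a uniformly bounded class with $\log N(\varepsilon,\mathcal G,\|\cdot\|_\infty)\le A\varepsilon^{-1/s}$. Put $\mathcal G_\eta=\{h\in\mathcal G:\|h\|_2\le\eta\}$. Then*

$$\operatorname{Rad}_n(\mathcal G_\eta)\le C\sqrt n\,\eta^{1-1/(2s)}+\zeta(\eta),$$

*where $\zeta$ is bounded, does not depend on $n$, and tends to $0$ with $\eta$.*

**PROOF.** For any $x>0$, a finite $x$-net of $\mathcal G$ yields a finite partition of $\Omega$ on whose pieces every $h\in\mathcal G$ oscillates by at most $3x$. On a piece $D$ of positive measure, each $h\in\mathcal G_\eta$ has $|h|\le3x+\eta\,\nu(D)^{-1/2}$. So, off a fixed null set, $\mathcal G_\eta$ is bounded by a number $M(\eta)\le C$ that tends to 0 with $\eta$.

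Chain from 0 through uniform nets of $\mathcal G_\eta$, chosen inside $\mathcal G_\eta$, at the scales $\varepsilon_j=2^{-j}M(\eta)$. At stage $j$ there are at most $\exp(C\varepsilon_j^{-1/s})$ links. Each is bounded by $3\varepsilon_j$ and has $L^2$ norm at most $3\varepsilon_j\wedge2\eta$. Bernstein's inequality gives

$$\operatorname{Rad}_n(\mathcal G_\eta)\le C\sum_{j\ge1}\Big\{\sqrt n\,(\varepsilon_j\wedge\eta)\,\varepsilon_j^{-1/(2s)}+\varepsilon_j^{1-1/s}\Big\}\le C\sqrt n\,\eta^{1-1/(2s)}+CM(\eta)^{1-1/s}.\qquad\square$$

**PROOF OF THEOREM 2.** (a) Append $\varphi$ to the features. If $s<1$, append zeros as well, until there are $(n\vee K)+1$ in all. Lemma 3 supplies a set $H$ on which $T$ and $\psi$ vanish, with $\rho_n(H)\ge cr_s$. Apply parts (b) and (c) of Theorem 1.

(b) We find $K$ features such that

$$h\in\bar B,\ Th=0\quad\Longrightarrow\quad\|h\|_2\le CK^{-s}. \tag{5}$$

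Let $\delta=C_3K^{-s}$, and let $P$ be the orthogonal projection of $L^2(\nu)$ onto the span $F$ of a finite $\delta$-net in $\bar B$. Let $V$ be the closure of $\{x\in P\bar B:\|x\|_2\le\delta\}$. Dudley's entropy bound gives $\mathbb E\sup_V\langle G,x\rangle\le C\delta^{1-1/(2s)}$. By Fact 4, $F$ has a subspace $E$ of codimension at most $K$ such that $V\cap E$ has radius at most $C\delta^{1-1/(2s)}K^{-1/2}$. This is at most $\delta/2$ if $C_3$ is large.

By convexity, $P\bar B\cap E$ then also has radius at most $\delta/2$. Take the $\varphi_j$ to span the orthogonal complement of $E$ in $F$. If $h\in\bar B$ and $Th=0$, then $Ph\in E$, so $\|h\|_2\le3\delta/2$. This proves (5).

By Lemma 4, Theorem 1(a) now applies with

$$\rho=C\big(nK^{-2s}+\sqrt nK^{1/2-s}\big)+\zeta(CK^{-s}).$$

When $K>n$, we have $\sqrt nK^{1/2-s}\le K^{1-s}$, which can be absorbed in $\zeta_K$.

(c) Let $k=\lfloor K/2\rfloor$, and use $k$ features to secure (5). For the others, choose $u_1,u_2,\dots$ in $\bar B$, each at $L^2$ distance more than $y$ from the span of its predecessors, for as long as possible. If $k$ are found, their symmetric convex hull has $k$-dimensional volume at least $(2y)^k/k!$. It is covered by $e^{Ak}$ balls of radius $k^{-s}$, each of volume at most $(Ck^{-s-1/2})^k$. Hence $y\le C_4k^{1/2-s}$. With $y=2C_4k^{1/2-s}$ the process therefore stops earlier, and all of $\bar B$ is within $y$ of the span of the $u_j$. Add the $u_j$ to the features.

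Let $Tg=Tf$ and $h=g-f$. Since $h$ is orthogonal to the $u_j$ and $f_0/f\in\bar B$,

$$\Big|\int f_0\log(g/f)\,d\nu\Big|\le\Big|\int h\,\frac{f_0}f\,d\nu\Big|+C\|h\|_2^2\le CK^{1/2-2s}.$$

The class of all $\log(g/f)$ with $f,g\in\mathbf P$ satisfies the hypothesis of Lemma 4, and its members with $Tg=Tf$ have $L^2$ norm at most $CK^{-s}$. By symmetrization and Fact 1, uniformly in $f_0$,

$$\mathbb E_{f_0}\sup_{Tg=Tf}\Big|\log\frac{L(g)}{L(f)}\Big|\le C\big(\sqrt nK^{1/2-s}+nK^{1/2-2s}\big)+o(1)\to0 .$$

The supremum on the left bounds $\log(1/\kappa)$, and hence $\Delta$, for all priors at once. □

**EXAMPLE 2.** A Hölder ball of order $\alpha$ on $[0,1]^d$, subject to (1), satisfies (U$_s$) and the ratio condition with $s=\alpha/d$ [Kolmogorov and Tikhomirov (1959)]. Condition (L$_s$) holds if $\mu$ keeps a fixed margin in the inequalities defining the model. One takes for $B$ a small Hölder ball of functions with integral zero.

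Log-concave densities on $[0,1]$ subject to (1) and a Lipschitz bound have $s=2$. Their differences and ratios have derivatives of uniformly bounded variation, so the entropy bound of Bronshtein (1976) applies. Condition (L$_2$) holds if $\mu$ is carried by a bounded subset of $C^2$ on which $(\log f)''\le-c$ and the other constraints hold with a margin. The threshold is then $n^{1/3}$, whereas the effective dimension is $n^{1/5}$.

Owhadi, Scovel and Sullivan also proved brittleness under arbitrarily small perturbations of a prior. For perturbations that stay in the model there is again a sharp threshold. Let $W_\eta$ be the range of the posterior mean of $\psi$ over the laws of all random $g\in\mathbf P$ that can be coupled with $f\sim\mu$ so that $\|g-f\|_2\le\eta$ almost surely. Under (1), this distance is equivalent to the Hellinger distance.

**THEOREM 3.** *Assume* (U$_s$), (L$_s$) *and* (S), *with $s>1$, and put $\eta_*=n^{-s/(2s-1)}$. Then $\sqrt n\,\mathbb EW_\eta\to0$ if and only if $\eta/\eta_*\to0$. For large $n$ and $\eta_*\le\eta\le1$,*

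$$\mathbb EW_\eta\asymp\eta+n^{-1/4}\eta^{1/2-1/(4s)}.$$

**PROOF.** Put $r=n\eta^2+\sqrt n\,\eta^{1-1/(2s)}$. The bound on $W$ in Theorem 1(a) used only a coupling with $g-f\in H_f$. Take $H_f=\{g-f:g\in\mathbf P,\ \|g-f\|_2\le\eta\}$. Lemma 4 then gives $\mathbb EW_\eta\le C\sqrt{(r+\zeta(\eta))/n}$.

Conversely, let $c\eta_*\le\eta\le1$. Apply Lemma 3 to $K=\lceil C\eta^{-1/s}\rceil$ copies of the feature $\varphi$, with $C$ so large that $\|h\|_\infty\le\eta$ on $H$. For large $n$ we have $K\le n$, so $\rho_n(H)\ge cr$, and this is bounded away from zero. The priors used in (2) move $f$ only within $f+H$, so they are admissible here. The proof of Theorem 1(c) gives $\mathbb EW_\eta\ge c\sqrt{r/n}$. Both assertions follow, since $W_\eta$ increases with $\eta$. □

**REMARK 2.** The tolerance $\eta_*$ is polynomially smaller than $n^{-1/2}$. Thus it is not enough to specify each density so accurately that the sample could not distinguish it from a given perturbation.

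## 4. Partially specified Polya trees

The features in Theorem 2(b) were obtained abstractly, and might be hard to elicit. For Hölder and monotone densities, the cell probabilities proposed by Lavine achieve the same order as the best features. This remains true when $s\le1$, where Theorem 2 gives only a lower bound.

Let $\nu$ be Lebesgue measure on $[0,1]^d$. Consider two models, each subject to (1):

(i) a Hölder ball of order $\alpha>0$, with $s=\alpha/d$;

(ii) the densities that are nonincreasing in each coordinate, with $s=1/d$.

In case (ii), (L$_s$) holds with $B$ a small Lipschitz ball if, for some $c>0$, almost every $f$ satisfies $b^{-1}+c\le f\le b-c$ and $f(x)+c\sum_jx_j$ is still nonincreasing in each coordinate.

**THEOREM 4.** *In either model, let $T$ be the vector of probabilities of the $K$ dyadic cubes of side $K^{-1/d}$. For every prior,*

$$\mathbb E\Delta\le C\min(1,r_s),$$

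*and $\sqrt n\,\mathbb EW\to0$ if $K/K_*\to\infty$. Under* (L$_s$), *any $K$ features with a nonatomic law give $\mathbb E\Delta\ge c\min(1,r_s)$ for $n\ge n_0$.*

**PROOF.** The last assertion is Theorem 2(a). For $s\le1$, note that $\min(1,r_s)\asymp\min(1,nK^{-s})$.

(i) Let $h=g-f$ with $Tg=Tf$, and put $l=\lceil\alpha\rceil$. On a block of $l^d$ adjacent cubes, $h$ is within $CK^{-s}$ of a Taylor polynomial of degree less than $l$. The averages of that polynomial over the cubes are therefore $O(K^{-s})$. Such averages determine the polynomial: in one dimension integrate and interpolate, and in general take tensor products. By equivalence of norms and scaling, $\|h\|_\infty\le CK^{-s}$. If there are too few cubes to form a block, then $K$ is bounded and this is trivial.

The set of all such $h$ consequently has $\operatorname{Rad}_n\le CnK^{-s}$. For $s>1$, Dudley's bound also gives $\operatorname{Rad}_n\le C\sqrt nK^{1/2-s}$. Apply Theorem 1(a).

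(ii) Let $q_k$ be the average of $f$ on the cube with multi-index $k$, and let $\mathbf 1=(1,\dots,1)$. On that cube, every $g$ with $Tg=Tf$ lies between $q_{k+\mathbf 1}$ and $q_{k-\mathbf 1}$. Here missing neighbors count as $0$ and $b$, respectively. Let $e_f$ be the step function equal to the gap $q_{k-\mathbf 1}-q_{k+\mathbf 1}$. The gaps along each diagonal sum to at most $2b$, and there are at most $dK^{1-1/d}$ diagonals. Thus $\int e_f\,d\nu\le2bdK^{-1/d}$.

Since $Z\le b\sum_ie_f(\Theta_i)$, we obtain directly

$$\mathbb E_fe^{2Z}\le\exp(CnK^{-1/d}),\qquad\|g-f\|_2^2\le CK^{-1/d}.$$

These are the only two estimates needed in the proof of Theorem 1(a), which now applies with $\rho=CnK^{-1/d}$. □

The last theorem concerns the construction in Lavine's Example 1, here with equal cells and the bounds (1). The elicited law is a finite Polya tree conditioned on monotonicity. It changes with the depth, and no margin is assumed.

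**THEOREM 5.** *Let $\mathbf P$ be the set of nonincreasing densities on $[0,1]$ satisfying* (1). *Take a dyadic Polya tree of depth $M\ge2$, with independent* Beta$(a_l,a_l)$ *splits at level $l$, where $a_l>0$ and $\sum_{l\le M}a_l\le A2^M$; for example, $a_l=l^2$. Let $\pi$ be the law of its $K=2^M$ cell probabilities, conditioned on their being those of a member of $\mathbf P$. Then, for every prior $\mu$ on $\mathbf P$ with marginal $\pi$,*

$$c\min(1,n2^{-M})\le\mathbb E\Delta\le C\min(1,n2^{-M}),$$

*where $c$ and $C$ depend only on $A$ and $b$. Moreover, $\mathbb E\Delta\to1$ if $M-\log_2n\to-\infty$.*

**PROOF.** The upper bound is in Theorem 4. For the rest, let $q_1,\dots,q_K$ be the average densities on the cells. They range over the polytope

$$\mathcal Q=\Big\{b\ge q_1\ge\dots\ge q_K\ge b^{-1},\ \sum_kq_k=K\Big\}.$$

Put $d_k=q_k-q_{k+1}$ and $J=K/2-1$. For $j\le J$ let

$$\delta_j=\min(d_{2j-1},d_{2j}),\qquad x_j=\delta_j/q_{2j},\qquad S=\sum_jx_j\le b^2 .$$

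We first show that $S$ is bounded away from zero in probability, uniformly in $M$. On $\mathcal Q$, the density of $\pi$ is proportional to

$$\prod_kq_k^{-1}\ \prod_{l=1}^M\ \prod_{\text{splits at level }l}\Big(\frac{4q'q''}{(q'+q'')^2}\Big)^{a_l},$$

where $q'\ge q''$ are the average densities on the two halves of a split. The logarithm of each ratio lies between $-C(q'-q'')$ and 0, and the differences $q'-q''$ at one level sum to at most $b$. Hence the density varies over $\mathcal Q$ by a factor of at most $e^{CK}$.

In the coordinates $d_1,\dots,d_{K-1}\ge0$, the set $\mathcal Q$ contains the simplex $\sum d_k\le1-b^{-1}$ and lies in the simplex $\sum d_k\le b$. Summing over which member of each pair is the smaller, we find for $y\le1$ that

$$\pi\Big[\sum_j\delta_j\le y\Big]\le e^{CK}\,2^J\,\frac{y^J}{J!}\,\frac{b^{K-1-J}}{(K-1-J)!}\,\frac{(K-1)!}{(1-b^{-1})^{K-1}}\le(Cy^{1/4})^K .$$

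Since $S\ge b^{-1}\sum_j\delta_j$, the claim follows. In particular, $\mathbb ES\ge c$.

Now start from the histogram with heights $q_k$. On any selection of the cells numbered $2j$, raise the left half by $\delta_j$ and lower the right half by $\delta_j$. The result is in $\mathbf P$ and has the same features. Suppose that cell $2j$ holds $N_j$ observations, $N_j'$ of them in its left half. Then

$$D:=\log\frac{L^+(Tf)}{L^-(Tf)}\ge\sum_j|\Lambda_j|,\qquad\Lambda_j=N_j'\log(1+x_j)+(N_j-N_j')\log(1-x_j).$$

Given $f$ and $N_j\ge1$, the count $N_j'$ is binomial, with success probability bounded away from 0 and 1. Its largest atom is at most $\min(1-c,CN_j^{-1/2})$. Consecutive values of $\Lambda_j$ are at least $2x_j$ apart. As $N_j$ is binomial with success probability at least $1/(bK)$, it follows for every integer $\tau\ge1$ that

$$\Pr[\,|\Lambda_j|\ge x_j\mid f]\ge c\min(1,n/K),\qquad\Pr[\,|\Lambda_j|<\tau x_j\mid f]\le C\tau\sqrt{K/n}. \tag{6}$$

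Put $Y_\tau=\sum_jx_j1\{|\Lambda_j|\ge\tau x_j\}$, so that $D\ge\tau Y_\tau$ and $Y_\tau\le b^2$. Let $z=\mathbb E[1-e^{-D}\mid\Theta]$. Then $m^+-m^-\ge mz\ge m^-z$, and Lemma 1 gives $\Delta\ge z/(2+z)\ge z/3$. By (6),

$$\mathbb E\Delta\ge c\,\mathbb EY_1\ge c\min(1,n/K).$$

Finally, let $n/K\to\infty$. By (6) and Markov's inequality, $\Pr[Y_\tau<S/2]\to0$ for each $\tau$. Hence $D\to\infty$ in probability. For any $y>0$,

$$m^-\le m\Pr[D<y\mid\Theta]+e^{-y}m^+,$$

so $\mathbb E\kappa\le\Pr[D<y]+e^{-y}$. Therefore $\mathbb E\kappa\to0$, and Lemma 1 gives $\mathbb E\Delta\to1$. □

**REMARK 3.** Hanson and Johnson (2002) suggested a depth of about $\log_2n$ as a rule of thumb for truncating Polya trees. For bounded monotone densities, Theorem 5 shows that this is also the depth beyond which the unspecified part of the prior ceases to matter. Theorem 4 shows that the answer depends strongly on the model. Twice differentiable densities on an interval have threshold $n^{1/3}$ cells, whereas monotone densities on $[0,1]^d$ have threshold $n^d$.
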